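# Finite-Time Stabilization of Transport PDEs by Localized Pointwise Flux Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuity equation with a Lipschitz velocity field on a bounded domain of dimension at least two, actuated by a flux that vanishes outside a connected open set. We construct an explicit, bounded, Hölder continuous feedback whose value at a point depends on the state only through the density at that point. The closed loop has a unique entropy solution, which conserves mass and stays nonnegative. Bounded initial densities with the mass of the reference reach the reference exactly in finite time, provided that the characteristics carrying the error visit a compact part of the actuator region uniformly. In general, this requires a gain that is large relative to the data. If the flow has bounded compression, every positive gain suffices. For time-invariant fields with an invariant density bounded above and below, and for a \(C^1\) actuator region, the same law stabilizes in \(L^1\) if and only if almost every characteristic meets that region, that is, whenever any localized control does. Two planar examples show that the large-gain settling time cannot be improved in general.

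## I. Introduction

An actuator placed in a subregion can only influence the characteristics that pass through it. Localized stabilization of transport is therefore governed by a geometric condition, as it is for waves [2] and linear kinetic equations [3]. When the transported density describes robots, vehicles or material, three more requirements appear. The controller must conserve mass, keep the density nonnegative, and use a bounded flux.

Kitsos and Manchester [1] recently studied this problem for the multidimensional continuity equation. They prescribe the divergence of the control flux so as to damp the error in an active region. They obtain exponential decay when the relevant characteristics accumulate enough damping. Their law changes the total mass, so it cannot in general be realized by a flux vanishing outside the actuator region, and it requires an elliptic solve at each instant. They leave open how to incorporate positivity, mass and flux constraints.

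Controls that respect mass and positivity have been studied from two other sides. With a localized open-loop velocity, Duprez, Morancey and Rossi [4], [5] obtain approximate controllability by Lipschitz controls, exact controllability by Borel controls for which uniqueness may fail, and the minimal times. For nonlocal fields, Pogodaev and Rossi [6] reduce suitable errors of size \(\varepsilon\) to a higher power of \(\varepsilon\). With actuation on the whole domain, feedback of the error gradient gives exponential convergence [7], [8]. Emerick, Chhatoi and Bamieh [8] ask whether a *pointwise* feedback, which uses no derivative of the density, can do as well. They show that its linearization conserves the \(L^1\) norm of the error, and conclude heuristically that pointwise laws can stabilize only in a weak sense.

We show that a nondifferentiable pointwise law meets all three constraints, is truly localized, and converges in finite time. The law holds surplus density in a buffer inside the actuator region. The buffer consists of infinitely many thin layers, which move in different directions and at increasing speeds. This shear spreads the surplus over the region, where it fills the deficits passing through.

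Storing mass in the control region and then releasing it is the open-loop strategy of [4], [5]. That a nonlinear flux causes asymptotic decay of entropy solutions is classical [9], [10]. Our layer equations are a discrete form of the kinetic formulation [11]. De Giorgi's iteration was applied to scalar conservation laws by Silvestre [12], for smooth fluxes and through averaging lemmas. Here it is run on shrinking time windows, outside a small set of times, and the gain of integrability comes from the Loomis–Whitney inequality [13].

There are three contributions.

1. We construct the feedback and prove well-posedness, positivity and conservation of mass (Proposition II.5).
2. Under a visiting condition modeled on that of [1], we prove finite-time stabilization of bounded data. This holds for large gains in general, and for every gain under bounded compression (Theorem IV.1).
3. For time-invariant flows with an invariant density bounded above and below, and \(C^1\) actuator regions, we give a necessary and sufficient condition for asymptotic stabilization (Theorem IV.5).

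Unlike [1], we assume dimension at least two, bounded data, a fixed connected actuator region and velocities that are Lipschitz in time. We do not treat additive perturbations.

Section II defines the feedback and the closed loop. Section III states the geometric condition and proves the local estimates. Section IV contains the stabilization theorems. Section V treats density-dependent fields, and Section VI gives the examples.

*Notation.* We write \(f_\pm:=\max\{\pm f,0\}\) and \([s]_a^b:=\min\{\max\{s,a\},b\}\). The Lebesgue measure of \(E\) is \(|E|\), and \(\|\mu\|\) is the total variation of a measure. Densities are extended by zero outside \(\Omega\). Inequalities between functions hold almost everywhere, also in time.

## II. Problem Setting

### A. Model and objective

The density obeys
\[
\partial_t\rho+\nabla\cdot(\rho u+J)=0\quad\text{in }\mathbb R_{\ge0}\times\Omega,\qquad \rho(0)=\rho_0, \tag{1}
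\]
where the control flux \(J\) vanishes outside the actuator region \(U\). The error with respect to a reference \(\rho^\star\) is \(e:=\rho-\rho^\star\).

**Assumption II.1.** The domain \(\Omega\subset\mathbb R^m\), \(m\ge2\), is bounded with \(C^2\) boundary, and \(U\subset\Omega\) is nonempty, open and connected. The fields \(u,u^\star\) are bounded by \(L\ge1\), are \(L\)-Lipschitz in \((t,x)\), are tangent to \(\partial\Omega\), and coincide outside \(U\). The reference \(\rho^\star\in L^\infty(\mathbb R_{\ge0}\times\Omega)\) is nonnegative and solves
\[
\partial_t\rho^\star+\nabla\cdot(\rho^\star u^\star)=0.
\]

**Remark II.2.** If \(\rho^\star\) is transported by \(u\), take \(u^\star=u\). If \(\rho^\star=\rho^\star(x)\) has compact support in \(U\), as in [1], take \(u^\star=(1-\chi)u\), where \(\chi\in C_c^\infty(U)\) equals one on that support.

We extend \(u,u^\star\) to Lipschitz fields on \(\mathbb R_{\ge0}\times\mathbb R^m\) vanishing for large \(|x|\). Their flows from time zero, \(X(t;x)\) and \(X^\star(t;x)\), map \(\Omega\) onto itself.

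*Control objective.* We seek a bounded flux \(J=J(t,x,\rho(t,x))\) for which (1) is well posed, \(\rho\) stays nonnegative, and \(\rho(t)=\rho^\star(t)\) after a finite time.

### B. The feedback law

The following objects are built from \(U\) alone.

*Directions.* Let \(a_1,\dots,a_m\) be the standard basis of \(\mathbb R^m\), and let \(a_0:=-(a_1+\dots+a_m)\). The vectors \(\nu_i:=(1,a_i)\) form a basis of \(\mathbb R^{m+1}\). Fix an open parallelepiped \(\Pi\supset[-1,1]^{m+1}\) with edges parallel to them, and let \(c_m\) be its diameter.

*Regions.* Fix \(x_*\in U\) and \(0<r<\min\{1,\operatorname{dist}(x_*,\mathbb R^m\setminus U)\}\). For \(n\ge0\), let \(U_n\) be the component containing \(x_*\) of
\[
\{x:\operatorname{dist}(x,\mathbb R^m\setminus U)>r2^{-n}\}.
\]
Then \(U_n\) contains the \(r2^{-n}\)-neighborhood of \(U_{n-1}\), and every compact subset of \(U\) lies in some \(U_n\). Choose \(\chi_n\in C_c^\infty(U_{n+1};[0,1])\) equal to one on \(U_n\), with \(|\nabla^j\chi_n|\le C2^{jn}\) for \(j=1,2\). Define matrices \(B_n(x)\) by
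\[
B_n(x)a:=\chi_na+\frac{(x\cdot\nabla\chi_n)a-(a\cdot\nabla\chi_n)x}{m-1},\qquad a\in\mathbb R^m.
\]
Each field \(B_n(\cdot)a\) is divergence free, is supported in \(U_{n+1}\), and equals \(a\) on \(U_n\). Moreover, \(|B_n|\le C2^n\) and \(|\nabla B_n|\le C4^n\).

For \(n\ge1\), put \(\ell_n:=r2^{-n}/c_m\), and let \(\mathcal Q_n\) be the set of closed cubes of the grid \(\ell_n\mathbb Z^m\) that meet \(U_{n-1}\). Fix an integer \(p_0\) such that \(\#\mathcal Q_n<p_n:=p_02^{mn}\) for all \(n\).

*Levels.* Let \(\Lambda\ge16\) be a constant depending only on \(m\), to be fixed in the proof of Proposition IV.3. For \(n\ge1\), set
\[
\xi_n:=\tfrac12\Lambda^{1-n},\qquad I_n:=[\xi_{n+1},\xi_n],\qquad \Delta_n:=\frac{|I_n|}{(m+1)p_n}.
\]
Divide \(I_n\) into \(p_n\) equal *periods*, and each period into \(m+1\) intervals of length \(\Delta_n\). Let \(\mathcal Z_n\) be the set of endpoints of these intervals. Let \(\Gamma_n:\mathbb R\to\mathbb R^m\) be the continuous function that vanishes outside \(I_n\) and has slopes \(a_0/\Delta_n,\dots,a_m/\Delta_n\), in this order, on every period. It exists because \(\sum a_i=0\), and \(|\Gamma_n|\le\sqrt m\).

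Now define
\[
\begin{gathered}
\tau(x):=2\sum_{n\ge1}|I_n|\chi_{n+1}(x),\qquad G(x,s):=\sum_{n\ge1}8^{-n}B_n(x)\Gamma_n(s),\\
F(x,s):=G(x,s)-G(x,\tau(x)-s).
\end{gathered}
\]
The feedback with gain \(\kappa>0\) is
\[
\boxed{\,J=(u^\star-u)\min\{\rho,\rho^\star\}-u\min\{e_+,\kappa\tau\}+\kappa F(x,e/\kappa).\,} \tag{2}
\]

The first term is the feedforward. The second stops the surplus up to height \(\kappa\tau\), and the third stirs it. All three vanish outside \(U\). The last two are bounded by \(C\kappa\) and vanish where \(\rho\le\rho^\star\).

The function \(G\) is Lipschitz in \(x\). On \(I_n\), it is bounded by \(C4^{-n}\), has slope at most \(C(2^m\Lambda)^n\) in \(s\), and vanishes at the endpoints. Hence \(F\) is Hölder continuous. We also have \(0\le\tau\le1\) and
\[
\tau\ge2\xi_n\ \text{ on }U_{n+1},\qquad \tau\le2\xi_n\ \text{ outside }U_{n+1}. \tag{3}
\]
In particular, \(G(x,s)=0\) unless \(0<s<\tau(x)/2\).

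Dividing \(\rho\) and \(\rho^\star\) by \(\kappa\) reduces (2) to the case \(\kappa=1\). *We take \(\kappa=1\) unless the gain is mentioned.* The error then solves
\[
\partial_te+\nabla\cdot A(t,x,e)=0,\qquad A(t,x,s):=u\,(s-\tau)_+-u^\star s_-+F(x,s). \tag{4}
\]

### C. Entropy solutions

For \(z\in\mathbb R\), let
\[
k_z(x):=(z-1)_+-z_-+\sum_{n\ge1}\chi_{n+1}(x)\,\bigl|(-\infty,z]\cap(I_n\cup(1-I_n))\bigr|.
\]
The map \(z\mapsto k_z(x)\) is continuous, nondecreasing and onto \(\mathbb R\). It satisfies \(k_0=0\), \(k_1=\tau\) and \(k_{1-z}=\tau-k_z\). Furthermore,
\[
A(t,x,k_z(x))=(z-1)_+u-z_-u^\star+\sum_{n\ge1}8^{-n}B_n(x)\bigl(\Gamma_n(z)-\Gamma_n(1-z)\bigr). \tag{5}
\]
This is immediate for \(z\notin(0,1)\), and by symmetry it remains to check \(z\in I_n\). Then \(0\le k_z\le\tau/2\), so the left side is \(G(x,k_z)\). On \(U_{n+2}\), the value \(k_z=\xi_{n+1}+\chi_{n+1}(x)(z-\xi_{n+1})\) lies in \(I_n\), and it equals \(z\) on the support of \(B_n\). Outside \(U_{n+2}\), we have \(k_z=\tau/2\) and both sides vanish.

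By (5), the profiles \(k_z\), \(0\le z\le1\), are steady states. Following [14], we use the profiles in place of the constants in Kruzhkov's definition [15].

**Definition II.3.** A function \(e\), bounded on \((0,T)\times\mathbb R^m\) for every \(T\), is an *entropy solution* of (4) with datum \(e_0\in L^\infty(\Omega)\) if
\[
\begin{aligned}
\iint |e-k_z|\,\partial_t\phi+\operatorname{sgn}(e-k_z)\Bigl[\bigl(A(e)-A(k_z)\bigr)\cdot\nabla\phi-\phi\,\nabla\cdot\bigl(A(k_z)\bigr)\Bigr]&\\
+\int|e_0-k_z|\,\phi(0,\cdot)&\ge0
\end{aligned} \tag{6}
\]
for all \(z\in\mathbb R\) and all nonnegative, compactly supported Lipschitz functions \(\phi\).

The identity \(F(x,\tau-s)=-F(x,s)\) gives a useful **symmetry**: if \(e\) is an entropy solution, so is \(\tau-e\), with \(u\) and \(u^\star\) exchanged.

Taking \(|z|\) large in (6) shows that \(e\) is a weak solution. Hence, for \(z\in[0,1]\), there is a nonnegative measure \(\mu_z\) such that
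\[
\begin{aligned}
-\mu_z&=\partial_t(e-k_z)_++\nabla\cdot\bigl[\mathbf 1_{e>k_z}(A(e)-A(k_z))\bigr]\\
&=\partial_t(k_z-e)_++\nabla\cdot\bigl[\mathbf 1_{e<k_z}(A(k_z)-A(e))\bigr].
\end{aligned} \tag{7}
\]
In particular,
\[
\partial_te_-+\nabla\cdot(u^\star e_-)=-\mu_0,\qquad \partial_t(e-\tau)_++\nabla\cdot\bigl(u(e-\tau)_+\bigr)=-\mu_1. \tag{8}
\]

**Lemma II.4.** *Let \((f,\mathcal X)\) be either \(((e-\tau)_+,X)\) or \((e_-,X^\star)\), and let \(f_0\) be the initial value of \(f\). Then*
\[
g(t,x):=f(t,\mathcal X(t;x))\det D_x\mathcal X(t;x)
\]
*has a version that is right-continuous and nonincreasing in \(t\), and \(g\le f_0\). For measurable \(\mathcal S\subset(0,t)\) and \(V\subset\Omega\),*
\[
\int_{\mathcal S}\int_Vf\ \ge\ \int g(t,x)\,\bigl|\{s\in\mathcal S:\mathcal X(s;x)\in V\}\bigr|\,dx. \tag{9}
\]

*Proof.* Test (8), with the initial term from (6), against \(\beta(t)\varphi(\mathcal X(t;\cdot)^{-1}(x))\), where \(\beta,\varphi\ge0\). This gives \(\partial_tg\le0\) and \(g\le f_0\). A change of variables then gives (9). ∎

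It follows that \(e=0\) outside \(\Omega\). Let \(M_z(t):=\int(e(t)-k_z)_+\) and \(M:=M_0\). By (7), the right-continuous versions of these functions satisfy
\[
\mu_z\bigl((t,t']\times\mathbb R^m\bigr)=M_z(t)-M_z(t')\le M(t),\qquad z\in[0,1]. \tag{10}
\]

**Proposition II.5.** *Under Assumption II.1, every \(e_0\in L^\infty(\Omega)\) generates a unique entropy solution. Two solutions satisfy \(\|e(t)-e'(t)\|_{L^1}\le\|e_0-e_0'\|_{L^1}\). The mass of \(\rho=\rho^\star+e\) is constant, and \(\rho_0\ge0\) implies \(\rho\ge0\).*

*Proof.* Mass is conserved because \(e\) is a compactly supported weak solution. If \((e_0)_-\le\rho^\star(0)\), then Lemma II.4 gives \(e_-\le\rho^\star\), since \(\rho^\star\) is transported by \(X^\star\). For the rest, we adapt the doubling of variables [15] in its measure-valued form [16].

Write \(y=(t,x)\) and \(H(y,z):=(k_z(x),A(t,x,k_z(x)))\). By (5),
\[
H(y,z)=\sum_lH_l(y)\gamma_l(z),\qquad \sum_l\|H_l\|_{W^{1,\infty}}\sup_{|z|\le R}|\gamma_l(z)|<\infty\quad\text{for all }R,
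\]
with continuous scalar functions \(\gamma_l\). Call a function \(Z(y,\theta)\), \(\theta\in(0,1)\), bounded on bounded time intervals, a *process solution* if
\[
\iint\operatorname{sgn}(Z-z)\bigl[(H(y,Z)-H(y,z))\cdot\nabla_y\phi-\phi\operatorname{div}_yH(y,z)\bigr]dy\,d\theta+\int|e_0-k_z|\phi(0,\cdot)\ge0
\]
for all \(z\) and \(\phi\) as in (6). When \(e=k_Z\) does not depend on \(\theta\), this is exactly (6). Indeed, \(k_z\) is strictly increasing in \(z\) outside \([0,1]\), and \(\operatorname{div}_yH(y,z)=0\) for \(z\in[0,1]\).

*Comparison.* Let \(Z,Z'\) be process solutions, \(\varrho_\epsilon\) a mollifier on \(\mathbb R^{m+1}\), and \(\phi\) supported in \(t>0\). Use the test function \(\phi(y)\varrho_\epsilon(y-y')\), with \(z=Z'(y',\theta')\) in the first inequality and \(z=Z(y,\theta)\) in the second. Integrate and add. The terms not containing \(\nabla\phi\) are, up to \(o(1)\),
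\[
\sum_l\int\phi(y)\,\Psi_l\bigl(Z(y,\theta),Z'(y',\theta')\bigr)\,\mathcal K_l^\epsilon(y,y')\,dy\,dy'\,d\theta\,d\theta',
\]
where \(\Psi_l(z,z'):=\operatorname{sgn}(z-z')(\gamma_l(z)-\gamma_l(z'))\) is continuous and
\[
\mathcal K_l^\epsilon:=(H_l(y)-H_l(y'))\cdot\nabla\varrho_\epsilon(y-y')+\operatorname{div}H_l(y)\,\varrho_\epsilon(y-y').
\]
The \(o(1)\) comes from replacing \(\operatorname{div}H_l(y')\) by \(\operatorname{div}H_l(y)\).

We have \(|\mathcal K_l^\epsilon|\le C\|H_l\|_{W^{1,\infty}}\epsilon^{-m-1}\mathbf 1_{|y-y'|<\epsilon}\). By continuity of translations in \(L^1\), we may therefore replace \(Z'(y',\theta')\) by \(Z'(y,\theta')\). Since
\[
\int\mathcal K_l^\epsilon\,dy'=\operatorname{div}H_l-\varrho_\epsilon*\operatorname{div}H_l\to0\quad\text{in }L^1_{\rm loc},
\]
the sum tends to zero by dominated convergence in \(l\). Thus
\[
\operatorname{div}_y\iint\operatorname{sgn}(Z-Z')\bigl(H(y,Z)-H(y,Z')\bigr)\,d\theta\,d\theta'\le0. \tag{11}
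\]

The initial term in the definition gives, for every \(z\) and every bounded measurable \(E\),
\[
\operatorname*{ess\,lim\,sup}_{t\to0}\int_E\int_0^1|k_Z-k_z|\le\int_E|e_0-k_z|.
\]
Approximating \(e_0\) uniformly by finite sums \(\sum_j\mathbf 1_{E_j}k_{z_j}\) shows that \(k_Z\) attains its datum in \(L^1_{\rm loc}\). The time component in (11) is \(|k_Z-k_{Z'}|\), and the flux vanishes for large \(|x|\). Integration gives the contraction estimate, hence uniqueness. Taking \(Z'=Z\) shows that \(k_Z\) does not depend on \(\theta\).

*Existence.* Truncate the series for \(H\), mollify the \(\gamma_l\) and the fields \(u,u^\star\), and add \(\epsilon z\) to the time component. The new time component \(k_z^\epsilon\) is smoothly invertible in \(z\). We obtain a conservation law with a smooth flux that is affine for large values of the unknown.

By [15], it has a solution \(k^\epsilon_{Z^\epsilon}\) with datum \(e_0\). This solution satisfies the entropy inequality relative to every smooth function, regarded as a solution with a source. Comparison with \(k^\epsilon_{\pm R\exp(Ct)}\), for large \(R\) and \(C\), bounds \(Z^\epsilon\) uniformly in \(\epsilon\).

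Let \(Z(y,\cdot)\) be the quantile function of a Young measure generated by a sequence \(Z^\epsilon\). The inequalities relative to \(k_z^\epsilon\) pass to the limit for all but countably many \(z\). The remaining \(z\) follow by averaging the limits from the left and from the right. Thus \(Z\) is a process solution, and \(e=k_Z\) is an entropy solution. ∎

## III. Characteristic Geometry and Dissipation Estimates

### A. The visiting condition

**Assumption III.1.** There are measurable sets \(K^+,K^-\subset\Omega\), a compact set \(V\subset U\), and constants \(T^+,T^-,\delta>0\) such that, for every \(t\ge0\),
\[
\begin{aligned}
\int_t^{t+T^+}\mathbf 1_V(X(s;x))\,ds&\ge\delta,\qquad x\in K^+,\\
\int_t^{t+T^-}\mathbf 1_V(X^\star(s;x))\,ds&\ge\delta,\qquad x\in K^-.
\end{aligned} \tag{12}
\]

We call a bounded density \(\rho_0\ge0\) *admissible* if \(\int e_0=0\), \(e_0\le0\) outside \(K^+\), and \(e_0\ge0\) outside \(K^-\). When \(\int e_0=0\), we have \(M(t)=\int e_-(t)=\frac12\|e(t)\|_{L^1}\).

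**Remark III.2.** The characteristic damping condition of [1] requires a function \(\sigma\ge0\) to have integral at least \(m_T\) along each relevant characteristic, over every horizon of length \(T\). If \(\sigma\) is supported in \(V\), this gives the first line of (12) with \(\delta=m_T/\|\sigma\|_\infty\). The second line is the same condition when \(u^\star=u\). In the other case of Remark II.2, it is automatic with \(K^-=\operatorname{supp}\rho^\star\), after enlarging \(V\) to contain \(K^-\).

*Constants.* From now on, \(C\) and \(c\) are positive constants independent of \(n\), of time and of the solution. They depend on \(u,u^\star\) only through \(L\), and they do not depend on \(\rho^\star\). The letter \(b\) denotes constants larger than one that depend **only on \(m\)**, and in particular not on \(\Lambda\).

### B. Layers

Set \(\lambda_n:=8^{-n}/\Delta_n\) and \(h_n:=\ell_n/\lambda_n\). The ratio \(h_{n+1}/h_n\) is a constant less than \(1/2\), and
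\[
\ell_n^{-1}+\#\mathcal Z_n+h_n/\Delta_n+\xi_n/h_n\le Cb^n. \tag{13}
\]
On \(U_n\), for \(z\in I_n\), we have \(k_z=z\) and \(A(t,x,z)=8^{-n}\Gamma_n(z)\). Let \([z,z+\Delta_n]\) be the interval of a given period on which \(\Gamma_n\) has slope \(a_i/\Delta_n\). The corresponding *layer* is \(s_i:=[(e-z)/\Delta_n]_0^1\). The layers of a period satisfy \(s_0\ge\dots\ge s_m\). Subtracting two instances of (7) gives
\[
\partial_ts_i+\lambda_na_i\cdot\nabla s_i=\frac{\mu_{z+\Delta_n}-\mu_z}{\Delta_n}\quad\text{in }(0,\infty)\times U_n. \tag{14}
\]

Near a time \(t\), we use the *fast variables* \((\lambda_n(t'-t),x)\). They multiply volumes by \(\lambda_n=\ell_n/h_n\). In these variables, \(\partial_{\nu_i}s_i\) is the image of the measure on the right of (14), with the same total variation. Each layer is thus controlled in only one direction. The next lemma combines these directions.

**Lemma III.3.**

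*(i) If \(f_0,\dots,f_m:\mathbb R^{m+1}\to[0,1]\) have compact support, then*
\[
\Bigl|\bigcap_i\{f_i=1\}\Bigr|\le C\Bigl(\sum_i\|\partial_{\nu_i}f_i\|\Bigr)^{1+1/m}.
\]

*(ii) If \(P\) is a translate of \(\ell\Pi\), \(\ell\le1\), and \(1\ge s_0\ge\dots\ge s_m\ge0\) on \(P\), then*
\[
|P\cap\{s_m=1\}|\;|P\cap\{s_0=0\}|\le C\sum_i|\partial_{\nu_i}s_i|(P).
\]

*Proof.* Use the \(\nu_i\) as coordinate directions.

(i) Let \(v_i\) be the variation of \(f_i\) along lines in direction \(\nu_i\), viewed as a function of the other \(m\) coordinates. Then \(f_i\le v_i\), and \(\int v_i\le C\|\partial_{\nu_i}f_i\|\). The claim follows from the Loomis–Whitney inequality in its functional form, \(\int\prod_iv_i^{1/m}\le\prod_i(\int v_i)^{1/m}\).

(ii) Given \(y,y'\in P\), let \(y^{(i)}\) have the coordinates of \(y\) with index less than \(i\), and the remaining coordinates of \(y'\). Then \(y^{(m+1)}=y\) and \(y^{(0)}=y'\). The ordering of the \(s_i\) gives
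\[
s_m(y)-s_0(y')\le\sum_{i=0}^m\bigl|s_i(y^{(i+1)})-s_i(y^{(i)})\bigr|.
\]
The \(i\)-th term is at most the variation of \(s_i\) on one segment of \(P\) in direction \(\nu_i\). Integrate the positive part of the left side over \(P\times P\). ∎

### C. Spreading of the surplus

For \(S\subset\Omega\), we measure the low-density set and the dissipation near time \(t\) by
\[
\begin{aligned}
\Theta_n(t;S)&:=h_n^{-1}\bigl|\{e<\xi_n\}\cap\bigl((t-h_n,t+h_n)\times S\bigr)\bigr|,\\
D_n(t)&:=\Delta_n^{-1}\sum_{z\in\mathcal Z_n}\mu_z\bigl((t-c_mh_n,t+c_mh_n)\times U_n\bigr).
\end{aligned}
\]
These are used only when the time windows lie in \((0,\infty)\).

In the fast variables centered at \(t\), let \(W_q\), for \(q\in\mathcal Q_n\), be the cube of side \(2\ell_n\) concentric with \((-\ell_n/2,\ell_n/2)\times q\). Let
\[
E_j:=\{e\ge\xi_n-j(m+1)\Delta_n\},\qquad 0\le j\le p_n.
\]
Thus \(E_0=\{e\ge\xi_n\}\) and \(E_{p_n}=\{e\ge\xi_{n+1}\}\). Volumes inside \(W_q\) are measured in the fast variables.

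**Lemma III.4.** *Suppose that \(|W_q\cap E_1|\ge\omega\) for some \(q\in\mathcal Q_n\), where \(0<\omega\le\ell_n^{m+1}\). Then*
\[
\Theta_{n+1}(t;U_{n-1})\le Cb^nD_n(t)/\omega.
\]

*Proof.* Every \(W_{q'}\), \(q'\in\mathcal Q_n\), lies in a translate of \(\ell_n\Pi\) contained in \((-c_m\ell_n,c_m\ell_n)\times U_n\). Lemma III.3(ii) and (14) give
\[
|W_{q'}\cap E_j|\;|W_{q'}\setminus E_{j+1}|\le C_1D_n(t),\qquad j<p_n.
\]
Set \(\epsilon:=C_1D_n(t)/\omega\). We claim that \(|W_{q'}\setminus E_{p_n}|\le2^{m+1}\epsilon\) for every \(q'\). This is trivial if \(\epsilon>\ell_n^{m+1}\), so assume the opposite.

Since \(U_{n-1}\) is connected, there is a chain \(q=q_1,\dots,q_l=q'\) of successively touching cubes of \(\mathcal Q_n\), with \(l<p_n\). Consecutive cubes \(W_{q_j}\) overlap in volume at least \(2\ell_n^{m+1}\). Hence
\[
|W_{q_j}\cap E_j|\ge\omega\ \Longrightarrow\ |W_{q_j}\setminus E_{j+1}|\le\epsilon\ \Longrightarrow\ |W_{q_{j+1}}\cap E_{j+1}|\ge\omega.
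\]
The claim follows by induction. Sum it over \(q'\) and use (13). ∎

### D. Exact removal of the deficit

The next lemma turns smallness of the low-density set into complete absence of a deficit.

**Lemma III.5.** *There is \(b_1=b_1(m)\) with the following property. For every compact \(V\subset U\) and all \(R,T>0\), there are \(n_0,c_0,C\) such that the following holds. Let \(\mathcal I\) be a time interval of length at most \(T\) on which \(e\ge-R\), and let \(N\ge n_0\). Then*
\[
\Bigl|\Bigl\{t\in\mathcal I:\ \Theta_N(t;U_{n_0})\le c_0b_1^{-N},\ \int_Ve_-(t)>0\Bigr\}\Bigr|\le C2^{-N}.
\]

*Proof.* Choose \(d>0\) and \(n_0\ge1\) so that \(U_{n_0}\) contains the closed \(2d\)-neighborhood of \(V\). After splitting \(\mathcal I\) into boundedly many pieces, we may assume that \(\mathcal I=(t_0,t_1)\) has length at most \(d/L\). We discard the times within \(h_N\) of its endpoints.

*Step 1: Cutoffs.* For \(n\ge N\) and \(t\in\mathcal I\), put
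\[
\psi(t,x):=\operatorname{dist}(x,V)-L(t_1-t),\qquad \zeta_n:=[2-2^{n+1}\psi/d]_0^1.
\]
Then \(\zeta_n\) is supported in \(U_{n_0}\), and it equals one on \(V\) and on \(\{\zeta_{n+1}>0\}\). Also \((\partial_t+u^\star\cdot\nabla)\zeta_n\le0\). By (8),
\[
\int_{(s,t_1)\times\mathbb R^m}\zeta_n\,d\mu_0\le\int\zeta_ne_-(s)\,dx\quad\text{for a.e. }s\in\mathcal I. \tag{15}
\]
Define
\[
\begin{aligned}
Y_n(t)&:=h_n^{-1}\bigl|\{(t',x):|t'-t|<h_n,\ \zeta_n>0,\ e<\xi_n\}\bigr|,\\
P_n(t)&:=h_n^{-1}\int_{|t'-t|<h_n}\zeta_n\,d\mu_0.
\end{aligned}
\]

*Step 2: A recursion at each time.* Let \(\phi(t',x):=\zeta_n(t',x)[2-2|t'-t|/h_n]_0^1\). Then \(|\partial_{t'}\phi|\le C/h_n\) and \(|\nabla\phi|\le C2^n\). For \(z\in\mathcal Z_n\), the second form of (7) gives, on \(U_n\),
\[
\partial_t\bigl(z-[e]_0^z\bigr)+\nabla\cdot\bigl(F(x,z)-F(x,[e]_0^z)\bigr)=\mu_0-\mu_z.
\]
Both differentiated quantities vanish where \(e\ge\xi_n\). Testing with \(\phi\) and using (13), we obtain
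\[
\int\phi\,d\mu_z\le\int\phi\,d\mu_0+\iint_{e<\xi_n}\bigl(\xi_n|\partial_{t'}\phi|+C|\nabla\phi|\bigr)\le h_n(P_n+Cb^nY_n).
\]

Take the layers of one period of \(I_n\), and set \(f_i:=\phi\,(1-s_i)\). Since \(1-s_i\le\mathbf 1_{e<\xi_n}\), equation (14) gives, in the fast variables,
\[
\begin{aligned}
\|\partial_{\nu_i}f_i\|&\le\frac{2}{\Delta_n}\max_{z\in\mathcal Z_n}\int\phi\,d\mu_z+\iint_{e<\xi_n}\bigl(|\partial_{t'}\phi|+C\lambda_n|\nabla\phi|\bigr)\,dt'dx\\
&\le Cb^n(P_n+Y_n).
\end{aligned}
\]
All the \(f_i\) equal one on the set defining \(Y_{n+1}(t)\). Lemma III.3(i) therefore gives
\[
Y_{n+1}(t)\le C_0b_0^n\bigl(P_n(t)+Y_n(t)\bigr)^{1+1/m},\qquad b_0=b_0(m).
\]

Set \(b_1:=(4b_0)^m\) and \(\alpha_n:=c_0b_1^{-n}\), where \(c_0\) satisfies \(4C_0c_0^{1/m}\le1/b_1\). Then
\[
Y_n(t)\le\alpha_n\ \text{ and }\ P_n(t)\le2^n\alpha_n\quad\Longrightarrow\quad Y_{n+1}(t)\le\alpha_{n+1}. \tag{16}
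\]

*Step 3: Selection of times.* Let \(\mathcal T_N\) be the set of retained times at which \(\Theta_N(t;U_{n_0})\le\alpha_N\). Define
\[
\mathcal T_{n+1}:=\{t\in\mathcal T_n:P_n(t)\le2^n\alpha_n\}.
\]
By (16), \(Y_n\le\alpha_n\) on \(\mathcal T_n\).

If \(\mathcal T_n\) is nonempty, pick \(t^\dagger\in\mathcal T_n\) with \(t^\dagger<\inf\mathcal T_n+h_n\). Average (15) over \(|s-t^\dagger|<h_n\). Since \(e_-\le R\,\mathbf 1_{e<\xi_n}\), the mass of \(\zeta_n\mu_0\) on \((t^\dagger+h_n,t_1)\) is at most \(R\alpha_n/2\). Consequently,
\[
\int_{\mathcal T_n\cap\{t>t^\dagger+2h_n\}}P_n\,dt\le R\alpha_n,\qquad |\mathcal T_n\setminus\mathcal T_{n+1}|\le3h_n+R2^{-n}.
\]
The total measure of the removed times is at most \(C2^{-N}\).

For \(t\in\bigcap_n\mathcal T_n\), the mean of \(\int_Ve_-\) over \((t-h_n,t+h_n)\) is at most \(R\alpha_n\), which tends to zero. By Lebesgue differentiation, \(\int_Ve_-(t)=0\) for almost every such \(t\). ∎

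## IV. Stabilization Results

### A. Finite-time stabilization

**Theorem IV.1.** *Let Assumptions II.1 and III.1 hold, and let \(R>0\). The following statements hold for the feedback (2) and all admissible initial densities with \(\|e_0\|_{L^\infty}\le R\).*

*(i) There is \(\kappa_0\), depending only on \(\Omega,U,V,L,T^\pm,\delta\) and \(R\), such that for every \(\kappa\ge\kappa_0\),*
\[
\rho(t)=\rho^\star(t),\qquad t\ge T^++T^-.
\]

*(ii) Suppose also that the compression is bounded, in the sense that*
\[
\operatorname*{ess\,inf}_{t\ge0,\ x\in K^+}\det D_xX(t;x)>0. \tag{17}
\]
*Then, for every \(\kappa>0\), there is a time \(T_\kappa<\infty\), common to all these initial densities, such that \(\rho(t)=\rho^\star(t)\) for \(t\ge T_\kappa\).*

**Remark IV.2.** The functions \(\tau\) and \(F\) do not depend on the data in (12). Lyapunov stability in \(L^1\) follows from Proposition II.5. Condition (17) holds, for example, if \(u\) is divergence free.

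If \(\rho^\star\) is bounded below by a positive constant on \(U\), the last two terms of (2) correspond to a velocity of size \(O(\kappa)\). Part (ii) then allows an arbitrarily small speed limit for the correction. Where \(\rho^\star\) vanishes, the flux remains bounded, but \(J/\rho\) need not be.

No smooth flux \(A\) with \(A(t,x,0)=0\) can have a uniform settling time. For any \(T\), small smooth data would give classical solutions on \([0,T]\). These solve a continuity equation with velocity \(A(t,x,e)/e\), so they conserve \(\|e\|_{L^1}\). This is the obstruction identified in [8].

The proof has two parts. Small errors vanish within time \(T^++T^-\), and bounded errors eventually become small.

**Proposition IV.3.** *Under Assumptions II.1 and III.1, for every \(R\) there is \(\eta>0\) with the following property. If \(\rho_0\) is admissible, \(|e|\le R\) on \((t_0,t_0+T^++T^-)\), and \(M(t_0)\le\eta\), then \(e(t)=0\) for \(t\ge t_0+T^++T^-\).*

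*Proof.* Set \(t_1:=t_0+T^+\) and \(t_2:=t_1+T^-\). Take \(n_0\) and \(c_0\) from Lemma III.5, with \(T=\max\{T^+,T^-\}\).

*Step 1: All the surplus enters the buffer.* By symmetry, Lemma III.5 applies to \(\tau-e\), whose negative part is \((e-\tau)_+\). On \(U_{n_0}\), the inequality \(\tau-e<\xi_N\) implies \(e>\xi_{n_0}\), by (3). Hence the quantity \(\Theta_N(t;U_{n_0})\) associated with \(\tau-e\) is at most \(2\eta/\xi_{n_0}\) for \(t>t_0+h_N\).

Choose \(N\) large and then \(\eta\) small. The lemma shows that \(e\le\tau\) on \(V\) at all times of a set \(\mathcal S\subset(t_0,t_1)\) whose complement in \((t_0,t_1)\) has measure less than \(\delta\). By (12), every characteristic from \(K^+\) lies in \(V\) during a subset of \(\mathcal S\) of positive measure. Thus (9) gives \(g(t_1,\cdot)=0\) on \(K^+\). Outside \(K^+\), we have \(g\le f_0=0\). Therefore
\[
e\le\tau\le1\qquad\text{for }t>t_1. \tag{18}
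\]

*Step 2: The buffer covers the actuator region.* Consider the intervals
\[
\mathcal I_n:=\{t\in(t_1,t_2):\ 4|\Omega|\xi_{n-2}<M(t)\le4|\Omega|\xi_{n-3}\},\qquad n\ge n_1,
\]
where \(n_1>n_0+3\) will be large. If \(\eta\le4|\Omega|\xi_{n_1-3}\), they cover all times in \((t_1,t_2)\) at which \(M>0\).

At almost every time in \(\mathcal I_n\), the set \(\{e>2\xi_{n-2}\}\) has measure at least \(2|\Omega|\xi_{n-2}\), because \(e\le1\). It lies in \(U_{n-1}\), by (18) and (3).

Discard the times within \(c_mh_n\) of the endpoints of \(\mathcal I_n\). By (10) and (13), the integral of \(D_n\) over the remaining times is at most \(Cb^n\xi_n\). After discarding a further set of measure \(2^{-n}\) and enlarging \(b\), we have
\[
D_n(t)\le Cb^n\xi_n. \tag{19}
\]

Fix a remaining time \(t\). For some \(q\in\mathcal Q_n\), the cube \((-\ell_n/2,\ell_n/2)\times q\) meets \(E_0\) in volume at least \(cb^{-n}\xi_n\). Let \(\phi\) be a cutoff equal to one on this cube and supported in \(W_q\), with gradient at most \(C/\ell_n\) in the fast variables.

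The layers \(s_i\) of the top period of \(I_n\) equal one on \(E_0\) and vanish outside \(E_1\). Lemma III.3(i), applied to \(\phi s_i\), gives
\[
(cb^{-n}\xi_n)^{m/(m+1)}\le C\bigl(D_n(t)+\ell_n^{-1}|W_q\cap E_1|\bigr).
\]
If \(\Lambda\) is large in terms of \(m\), and \(n_1\) is large, then (19) allows us to absorb the first term on the right. We obtain \(|W_q\cap E_1|\ge\omega:=cb^{-n}\xi_n^{m/(m+1)}\), with new constants chosen so that \(\omega\le\ell_n^{m+1}\). Lemma III.4 now gives
\[
\Theta_{n+1}(t;U_{n_0})\le Cb_2^n\,\xi_n^{1/(m+1)},\qquad b_2=b_2(m).
\]

We fix \(\Lambda\) so that, in addition, \(\Lambda^{1/(m+1)}>b_1b_2\). This is possible because no constant \(b\) depends on \(\Lambda\). For large \(n_1\), the last bound is then at most \(c_0b_1^{-n-1}\).

*Step 3: All the deficit is filled.* Apply Lemma III.5 on \(\mathcal I_n\) with \(N=n+1\). It gives \(e_-=0\) on \(V\) at all times of \(\mathcal I_n\) outside a set of measure \(C2^{-n}\). At times with \(M=0\), we have \(e=0\).

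Choose \(n_1\) so that \(\sum_{n\ge n_1}C2^{-n}<\delta\), and decrease \(\eta\) accordingly. As in Step 1, (9) and the second line of (12) give \(e_-=0\) for \(t\ge t_2\). Since \(e\) has zero mean, \(e=0\) for \(t\ge t_2\). ∎

The next statement allows a small part of the error to violate the visiting condition. This will be needed for Theorem IV.5.

**Proposition IV.4.** *Let Assumption II.1 hold, let \(R,\eta,T,\delta>0\), and let \(V\subset U\) be compact. There is \(T_\eta\) such that \(M(T_\eta)\le\eta\) for every entropy solution with zero mean and \(|e|\le R\) that satisfies*
\[
\int_{\{x:\ \int_t^{t+T}\mathbf 1_V(\mathcal X(s;x))\,ds<\delta\}}f_0(x)\,dx\le\frac\eta8,\qquad t\ge0, \tag{20}
\]
*for both pairs \((f,\mathcal X)\) of Lemma II.4.*

*Proof.* Put \(c_1:=\delta\eta/(2RT)\). Fix \(n\ge3\) such that
\[
V\subset U_{n-1},\qquad |U\setminus U_{n-1}|\le c_1/2,\qquad 2|\Omega|\xi_{n-2}\le\eta/4,\qquad c_mh_n<1.
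\]
In this proof, constants may depend on this \(n\). Suppose that \(t\ge1\) and \(M(t+T)>\eta\), and set
\[
\epsilon:=\sum_{z\in\mathcal Z_n\cup\{0,1\}}\mu_z\bigl((t-1,t+T+1)\times\mathbb R^m\bigr).
\]
We show that \(\epsilon\ge c>0\). This suffices, because each \(\mu_z\) has total mass at most \(R|\Omega|\), so only boundedly many disjoint windows of this kind can exist. We may assume \(\epsilon\le\eta/4\).

By (9) and (20), \(\int_t^{t+T}\int_Ve_-\ge\delta\eta/2\). Hence
\[
|\{e<0\}\cap U|\ge c_1\quad\text{on a subset of }(t,t+T)\text{ of positive measure}. \tag{21}
\]

For the surplus, there are two cases.

- If \(M_1(t+T)\ge\eta/4\), then (9) and (20) give \(\int_t^{t+T}|\{e>\tau\}\cap V|\ge\delta\eta/(8R)\).
- Otherwise, (10) gives \(M_1\le\eta/2\) on \((t,t+T)\). There, \(\int\min\{e_+,\tau\}\ge\eta/2\), so \(\min\{e_+,\tau\}>2\xi_{n-2}\) on a set of measure at least \(\eta/4\).

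In both cases, (3) gives
\[
\bigl|\{e\ge\xi_n\}\cap\bigl((t,t+T)\times U_{n-1}\bigr)\bigr|\ge c.
\]
Cover this cylinder by boundedly many cubes \(W_q\), centered at times in \([t,t+T]\). Lemma III.4 applies to one of them with \(\omega\ge c\). Thus, with \(z:=\xi_{n+1}\),
\[
|\{e\ge z\}\cap U_{n-1}|\ge|U_{n-1}|-C\epsilon
\]
on a subset of \((t-1,t+T+1)\) of positive measure.

By (10), the function \(M-M_z=\int\min\{e_+,k_z\}\) varies by at most \(\epsilon\) on this window. Moreover,
\[
z\,|\{e\ge z\}\cap U_{n-1}|\le M-M_z\le z\,|\{e>0\}\cap U|.
\]
Hence \(|\{e>0\}\cap U|\ge|U|-c_1/2-C\epsilon\) at almost every time of the window. Comparison with (21) gives \(C\epsilon\ge c_1/2\). ∎

*Proof of Theorem IV.1.* We apply the propositions to \(e/\kappa\).

(i) On \((0,T^++T^-)\), Lemma II.4 gives
\[
|e|\le\kappa+R\exp\bigl(mL(T^++T^-)\bigr).
\]
For large \(\kappa\), we thus have \(|e/\kappa|\le2\) there, and \(\int(e_0/\kappa)_+\le R|\Omega|/\kappa\) is as small as required. Apply Proposition IV.3 with bound \(2\) and \(t_0=0\).

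(ii) Positivity, Lemma II.4 and (17) give \(-\|\rho^\star\|_\infty\le e\le\kappa+CR\) for all times. Take \(\eta\) from Proposition IV.3 for the resulting bound on \(e/\kappa\). By (12), the left side of (20) vanishes for \(T=\max\{T^+,T^-\}\). Apply Proposition IV.4, and then Proposition IV.3 with \(t_0=T_\eta\). ∎

### B. A necessary and sufficient condition

We now drop all uniformity in the geometric condition and all restrictions on the support of the error.

**Theorem IV.5.** *Let Assumption II.1 hold with \(u^\star=u=u(x)\) and \(\rho^\star\not\equiv0\). Suppose that the flow preserves a density \(\pi>0\) with \(\pi,1/\pi\in L^\infty(\Omega)\), and that \(\Omega\cap\partial U\) is a \(C^1\) hypersurface, possibly empty. The following are equivalent.*

*(a) For almost every \(x\in\Omega\), there is \(t\ge0\) with \(X(t;x)\in U\).*

*(b) For every bounded \(\rho_0\ge0\) with the mass of \(\rho^\star\), there are a locally integrable flux vanishing outside \(U\) and a weak solution of (1) such that \(\|e(t)\|_{L^1}\to0\).*

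*(c) For every \(\kappa>0\) and every such \(\rho_0\), the feedback (2) gives \(\|e(t)\|_{L^1}\to0\).*

*Proof.* Clearly, (c) implies (b).

Assume (a). Since \(\pi(X)\det D_xX=\pi\), the Jacobians lie between two positive constants. Hence \(e\) is uniformly bounded, by Lemma II.4. The sets
\[
\mathcal B_j:=\Bigl\{x\in\Omega:\int_0^j\mathbf 1_{\overline{U_j}}(X(s;x))\,ds<1/j\Bigr\}
\]
decrease to a null set. With \(V=\overline{U_j}\), \(T=j\) and \(\delta=1/j\), the set in (20) is \(X(t;\cdot)^{-1}(\mathcal B_j)\). Its measure is at most \(C|\mathcal B_j|\), uniformly in \(t\). For every \(\eta>0\), Proposition IV.4 therefore applies to \(e/\kappa\) once \(j\) is large. This proves (c).

Now suppose that (a) fails. We first show that only a null set of points have characteristics that meet \(\partial U\) but never enter \(U\). A transversal crossing at a positive time enters \(U\), so only tangential contacts matter. Consider the locally Lipschitz map \((t,y)\mapsto X(-t;y)\) on \(\mathbb R\times(\Omega\cap\partial U)\). Wherever it is differentiable and \(u(y)\) is tangent to \(\partial U\), its differential annihilates \((1,u(y))\). By the area formula, the image of the tangency set is null.

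Hence the set \(\mathcal N\subset\Omega\) of points whose forward characteristics avoid \(\overline U\) has positive measure. Over any finite horizon, each such characteristic has a neighborhood in which \(J=0\). Testing (1) with transported functions gives \(e(t,X(t;x))\det D_xX(t;x)=e_0(x)\) on \(\mathcal N\), whatever the control. Therefore \(\|e(t)\|_{L^1}\ge\int_{\mathcal N}|e_0|\). Choosing \(\rho_0\) so that this integral is positive shows that (b) fails. ∎

**Remark IV.6.** By the contraction estimate, the closed loop and conclusion (c) extend to all nonnegative \(\rho_0\in L^1(\Omega)\) with the correct mass.

In particular, take \(u=u^\star=0\), \(U=\Omega\), and a target bounded above and away from zero. Then \(J/\rho\) is an arbitrarily small velocity feedback depending only on \((x,\rho(x),\rho^\star(x))\). It makes the target globally asymptotically stable in \(L^1\). By Theorem IV.1(ii), it reaches the target in finite time whenever \(e_0\) is bounded and compactly supported in \(\Omega\). Thus the expectation in [8, Heuristic 12], that pointwise laws stabilize only weakly, fails for Hölder laws and entropy solutions.

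## V. Extension to Density-Dependent Velocity Fields

The gain in Theorem IV.1(i) depends on the fields only through \(L\) and the data in (12). The theorem therefore applies along trajectories of a nonlinear field \(u[\rho]\). As in [1, Section VI], the result is conditional on the existence of such trajectories.

Let \(\rho^\star=\rho^\star(x)\) have compact support in \(U\), and let \(\chi\) be as in Remark II.2. Use (2) with \(u=u[\rho]\) and \(u^\star=(1-\chi)u[\rho]\).

**Corollary V.1.** *Let \(\mathfrak A\) be a class of closed-loop entropy solutions whose fields satisfy Assumption II.1 with a common \(L\). Suppose that their initial densities are nonnegative, uniformly bounded, supported in a set \(K_0\), and have the mass of \(\rho^\star\). Suppose also that all characteristics of \(u[\rho]\) from \(K_0\) lie in a fixed compact set \(V\subset U\) for \(t\ge T_{\rm in}\). Then, for every \(T>T_{\rm in}\), there is \(\kappa_0\) such that every \(\rho\in\mathfrak A\) with gain \(\kappa\ge\kappa_0\) satisfies \(\rho(t)=\rho^\star\) for \(t\ge T\).*

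*Proof.* Take \(K^+=K_0\) and \(K^-=\operatorname{supp}\rho^\star\), and replace \(V\) by \(V\cup K^-\). Then (12) holds with \(T^-=\delta=(T-T_{\rm in})/2\) and \(T^+=T_{\rm in}+\delta\). Apply Theorem IV.1(i). ∎

## VI. Illustrative Examples

In both examples, \(\Omega\) is the unit disk.

### A. Inward radial flow

In the example of [1], \(u(x)=-x\) for \(|x|\le0.85\), and \(U=\{|x|<0.55\}\). The reference is a bounded probability density with compact support in \(U\). Consider bounded probability densities \(\rho_0\) supported in \(\{|x|\le0.75\}\).

By Corollary V.1, the feedback (2) reaches \(\rho^\star\) by any prescribed time
\[
T>\log(0.75/0.55),
\]
if the gain is large enough in terms of \(T\) and \(\|e_0\|_\infty\). No localized flux can guarantee a time below this threshold, since mass starting near \(|x|=0.75\) has not yet reached \(U\).

The gain must depend on the data here, so (17) cannot be removed from Theorem IV.1(ii). Indeed, consider any control with \(|J|\le\bar J\) and \(\rho\ge0\). Let \(\phi_0\) be a smooth cutoff equal to one for \(|x|\le1\) and zero for \(|x|\ge2\). For small \(\varepsilon\), the function \(\phi(t,x):=\phi_0(\exp(t)x/\varepsilon)\) is transported by \(u\), so
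\[
\frac{d}{dt}\int\rho\phi=\int J\cdot\nabla\phi\ge-C\bar J\varepsilon\exp(-t).
\]
Suppose that \(\rho_0\) is supported in \(\{|x|\le\varepsilon\}\) and \(C\bar J\varepsilon\le1/2\). Then half of the mass concentrates at the origin, and \(\rho\) cannot converge to \(\rho^\star\).

### B. A circular conveyor

Let \(u=u^\star=(-x_2,x_1)\) and \(\rho^\star=\mathbf 1_{K_0}\), where \(K_0=\{1/3\le|x|\le2/3\}\). For \(0<\vartheta<2\pi\), let
\[
U=\{1/4<|x|<3/4,\ 0<\arg x<\vartheta\}.
\]
For small \(\vartheta\), most of the target lies outside the actuator region. Put \(T_0:=2\pi-\vartheta\). Assumption III.1 holds with \(K^\pm=K_0\) and any \(T^\pm>T_0\), and (17) holds.

Hence every gain, however small, steers every bounded density on \(K_0\) with the correct mass to \(\rho^\star\) in finite time. A sufficiently large gain does so by any prescribed time \(T>2T_0\).

The threshold \(2T_0\) is optimal among all localized controls that preserve mass and positivity. To see this, place all the mass in the sector \(\vartheta<\arg x<\vartheta+\varepsilon\). It rotates freely until time \(T_0-\varepsilon\). By conservation and positivity, there is no mass anywhere else during that time. At time \(T_0-\varepsilon\), the initial sector is therefore empty. This gap rotates freely for a further time \(T_0-\varepsilon\), so the settling time is at least \(2T_0-2\varepsilon\). Thus the sum \(T^++T^-\) in Theorem IV.1(i) cannot be improved in general.

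## VII. Conclusion

Positivity, conservation of mass and a flux bound are compatible with localized stabilization of the continuity equation in dimension at least two. Under the visiting condition, one pointwise law brings bounded admissible densities exactly to the reference in finite time. A large gain is needed in general, and any gain suffices under bounded compression. In the setting of Theorem IV.5, the same law stabilizes whenever any localized control can.

Three questions remain open. The first concerns actuator regions that touch \(\partial\Omega\), where one would like finite-time convergence without requiring visits to a compact subset. The second concerns disconnected actuator regions, where a buffer may have to release its content to another component. The third is an input-to-state estimate for additive perturbations.
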